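\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,float}
\usepackage[colorlinks=true]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\GER}{\mathcal{G}_{\mathrm{ER}}}
\newcommand{\GSR}{\mathcal{G}_{\mathrm{SR}}}
\newcommand{\ESR}{\mathcal{E}_{\mathrm{SR}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\bts}{\bm{\theta}^{\star}}
\newcommand{\bth}{\widehat{\bm{\theta}}}

\begin{document}
\title{The sharp threshold for top-$K$ ranking with a monotone adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
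\maketitle

\begin{abstract}
We determine the exact recovery threshold for top-$K$ ranking in the Bradley--Terry--Luce model when a monotone adversary may add arbitrary edges to an Erd\H{o}s--R\'enyi comparison graph. Earlier guarantees for this problem lose logarithmic factors for large score gaps and an unspecified constant for small ones. We show that, for bounded dynamic range and at every density above the connectivity threshold, the adversary does not change even the leading constant. A nearly-linear-time algorithm succeeds against every such adversary once an explicit signal-to-noise ratio exceeds one. Below one, recovery is impossible in the minimax sense even without an adversary. We also find the exact minimax $\ell_\infty$ error in the regime where it vanishes, and show that the unweighted maximum likelihood estimator (MLE) attains it. The main analytical step is to prove that the error of a convexified MLE, averaged over any neighborhood that the adversary creates, is of smaller order than the minimax $\ell_\infty$ error. The algorithm uses this fact to rescore each item by likelihood ratio tests.
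\end{abstract}

\section{Introduction}

We study how to find the best $K$ of $n$ items from noisy pairwise comparisons. In the Bradley--Terry--Luce (BTL) model \cite{BT52}, the items have latent scores $\bts\in\R^n$ and
\[
\Pp[\,i\text{ beats }j\,]=\sigma(\ts_i-\ts_j),\qquad \sigma(x)\coloneqq 1/(1+e^{-x}).
\]
Under uniform sampling, each pair is selected with probability $p$ and then compared $L$ times. For bounded scores, the required value of $npL$ is of order $\log(n)/\Delta_K^2$, where $\Delta_K$ is the gap between the $K$-th and $(K+1)$-th scores \cite{CS15,CFMW19}. Chen, Gao and Zhang \cite{CGZ22} found the leading constant when $np/\log n\to\infty$.

Yang, Chen, Orecchia and Ma \cite{YCOM24} introduced a semi-random version of the problem, in which a \emph{monotone adversary} inspects the random graph and adds any edges it likes. Their main theorem shows that a reweighted maximum likelihood estimator (MLE) retains the optimal order, provided that $npL\gtrsim\log^3 n$. Two recent papers \cite{HLX26,YM26} treat the unweighted MLE. For bounded scores and $np\ge C\log n$, these works give the following sufficient conditions for exact recovery.
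\begin{center}
\begin{tabular}{lll}
\hline
Reference & Estimator & Condition\\
\hline
\cite[Theorem 1]{YCOM24} & reweighted MLE & $npL\gtrsim \log(n)/\Delta_K^2+\log^3 n$\\
\cite[Theorem 4.1]{HLX26} & MLE & $npL\gtrsim \log(n)/\Delta_K^2+\log^2(n)/\Delta_K$ and $npL/\log^2 n\to\infty$\\
\cite[Corollary 3.2]{YM26} & MLE, Rank Centrality & $npL\gtrsim \log^3(n)/\Delta_K^2$\\
\hline
\end{tabular}
\end{center}

Even if the extra logarithms were removed, bounds of this kind would not tell us whether the adversary makes the problem harder. In community detection, a monotone adversary moves the detection threshold by a constant factor \cite{MPW16}, and an order-wise analysis cannot see such a change. This leads to the following question.

\begin{center}
\emph{What is the exact threshold for top-$K$ recovery with a monotone adversary,\\ and does it differ from the threshold under uniform sampling?}
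\end{center}

\subsection{Technical challenges}
If the scores of all opponents of item $i$ were known, a likelihood ratio test would decide whether $i$ is a top item, and extra opponents could only improve its Chernoff bound. To keep the leading constant with estimated scores, we need the average error over the opponents of $i$ to be $o(\Delta_K)$, for every $i$.

An $\ell_\infty$ bound cannot give this, because at the threshold the optimal $\ell_\infty$ error is itself of order $\Delta_K$. An $\ell_2$ bound cannot give it either, because the adversary chooses the opponents and may pick items that are poorly estimated. The hardest case is $npL\asymp\log n$. There the nonlinearity of the model creates a local bias of order $1/(npL)$, and a spectral gap argument allows it to accumulate over $\log n$ scales. The resulting bound is a constant, which is again of order $\Delta_K$.

\subsection{Main contributions}
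We prove that the two thresholds coincide, for bounded scores, all $K$ and $L$, and all $np\ge(1+\epsilon_0)\log n$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). We also replace the $\ell_\infty$ bound of \cite{YCOM24} by the exact minimax value (Theorem~\ref{thm:mle}).

\paragraph{Analytical contributions.}
Theorem~\ref{thm:local} shows that the average error of a convexified MLE over every neighborhood is $o(\sqrt{\log(n)/(npL)})$. A Gaussian smoothing argument separates fluctuation from bias. We then combine a bound on sums of effective resistances with the vertex expansion of the hidden random graph. This shows that the bias is $o(\log(n)/(npL))$, whichever edges are added.

\paragraph{Algorithmic contributions.}
Algorithm~\ref{alg:main} rescores each item by the highest level at which it passes a reliable likelihood ratio test. It runs in nearly-linear time and uses neither reweighting nor sample splitting. It does not need to know the size or the location of the score gap.

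\subsection{Related work}
\paragraph{Ranking with the BTL model.}
The closest sharp result is that of \cite{CGZ22}, for uniform sampling with $np/\log n\to\infty$. The lower bound there (Theorem 3.4) also assumes $L\gtrsim\log^8 n$. Refining an initial estimate one item at a time appears in \cite{CS15}, and converting likelihood ratio tests into a location estimate is an idea of Huber \cite{Hub68}. Effective resistances were used for the entrywise analysis of the MLE in \cite{Che23,YCOM24}. Our bias bound builds on the level set arguments of \cite{HXC23,HLX26,YM26}. Of these, \cite{HLX26} also uses sums of effective resistances and a surrogate likelihood. Spectral ranking on semi-random graphs is studied in \cite{LMS26,YM26}.

\paragraph{Semi-random adversary.}
For the two-community stochastic block model, semidefinite programming is robust to monotone changes \cite{FK01} and reaches the exact recovery threshold \cite{HWX16}. Optimal error exponents can also be attained robustly \cite{LM22}. Our threshold has the Chernoff--Hellinger form familiar from that literature \cite{AS15}.

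\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$ and $\psi(x)=\log(1+e^x)$, so that $\psi'=\sigma$. Limits are taken as $n\to\infty$. The quantities $p,L,K,\bts$ and the adversary may depend on $n$ arbitrarily. Unless stated otherwise, the constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the fixed parameters $\kappa,\epsilon_0,\epsilon$ below.

\section{Main results}

\subsection{Problem formulation}
\paragraph{Semi-random comparison graph.}
We use the model of \cite{YCOM24}. First $\GER\sim G(n,p)$ is drawn. An adversary, who knows $\GER$ and $\bts$ and may randomize, then chooses a simple graph $\GSR=([n],\ESR)$ containing $\GER$. The statistician sees $\GSR$ but not $\GER$. Let $\cN_i$ be the set of neighbors of $i$ in $\GSR$, and let $d_i=|\cN_i|$.

\paragraph{Latent scores and pairwise comparisons.}
After the graph is fixed, each edge receives $L\ge1$ independent BTL comparisons. Orient the edges arbitrarily. For $e=(i,j)$, let $\bm b_e=\bm e_i-\bm e_j$, and let $y_e$ be the fraction of the comparisons on $e$ won by $i$. Let $W_i$ be the total number of wins of $i$. We normalize $\bm 1^\top\bts=0$, and in the analysis we label the items so that $\ts_1\ge\dots\ge\ts_n$. For fixed $\kappa>1$ and $\epsilon_0\in(0,1]$, we assume throughout that
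\begin{equation}\label{eq:assume}
\ts_1-\ts_n\le R\coloneqq\log\kappa\qquad\text{and}\qquad np\ge(1+\epsilon_0)\log n .
\end{equation}

\paragraph{Top-$K$ recovery.}
Let $1\le K<n$ and $\Delta_K=\ts_K-\ts_{K+1}>0$. The difficulty of telling a score $\tau+D$ from a score $\tau$ is measured by
\begin{align*}
J_s(\tau,D;t)&\coloneqq(1-s)\psi(\tau+D-t)+s\,\psi(\tau-t)-\psi\big(\tau+(1-s)D-t\big),\\
I_s(\tau,D)&\coloneqq p\sum_{j=1}^n\Big(1-e^{-LJ_s(\tau,D;\ts_j)}\Big).
\end{align*}
Here $J_s$ is the Chernoff exponent of one comparison with an opponent of score $t$, and $I_s$ accounts for the random choice of opponents. Define
\[
h(s)\coloneqq(1-s)\log K+s\log(n-K),\qquad
\SNR\coloneqq\sup_{0<s<1}\frac{I_s(\ts_{K+1},\Delta_K)}{h(s)} .
\]

\subsection{The rescored MLE achieves the sharp threshold}
Let $\bar\psi$ be the $C^2$ function that equals $\psi$ on $[-R-1,R+1]$ and has second derivative $\sigma'(R+1)$ elsewhere. The \emph{convexified MLE} is
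\begin{equation}\label{eq:F}
\bth\coloneqq F(\bm y),\qquad
F(\bm x)\coloneqq\arg\min_{\bm\theta:\,\bm 1^\top\bm\theta=0}\ \sum_{e\in\ESR}\big\{\bar\psi(\bm b_e^\top\bm\theta)-x_e\,\bm b_e^\top\bm\theta\big\}.
\end{equation}
If $\GSR$ is connected, strong convexity makes $F$ well defined on all of $\R^{\ESR}$. Otherwise we set $\bth=\bm0$. Let $\widetilde\theta_j$ be the projection of $\widehat\theta_j$ onto $[-R,R]$. The log-likelihood ratio of $\theta_i=\tau+D$ against $\theta_i=\tau$ is
\[
\Lambda_i(\tau,D)\coloneqq DW_i-L\sum_{j\in\cN_i}\big\{\psi(\tau+D-\ts_j)-\psi(\tau-\ts_j)\big\}.
\]
We write $\widehat\Lambda_i$ and $\widehat I_s$ for $\Lambda_i$ and $I_s$ with each $\ts_j$ replaced by $\widetilde\theta_j$. Note that $\widehat\Lambda_i(\tau,D)$ is nonincreasing in $\tau$.

\begin{algorithm}[t]
\caption{Rescored MLE. Input: the data, $K$, $p$, $\kappa$ and a tolerance $\epsilon$.}\label{alg:main}
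\begin{enumerate}
\item Compute $\bth$. Set $\gamma=\log\frac{n-K}{K}$, $\zeta=1/\log n$ and $D_0=\min\{R,\log(n)/\sqrt L\}$.
\item Consider all pairs $(g,D)$ with $g\in\zeta\mathbb Z\cap[-R-1,R]$ and $D\in\mathcal D\coloneqq\{D_0e^{-k\zeta}:k=0,1,\dots,\lfloor\log^2n\rfloor\}$. Call a pair \emph{admissible} if $\widehat I_s(g,D)\ge(1+\epsilon/2)h(s)$ for some $s\in\zeta\mathbb Z\cap(0,1)$.
\item For each item $i$ compute, with $\sup\varnothing=-\infty$,
\[
T_i=\sup\big\{\tau:\ \tau\in[g,g+2\zeta]\text{ and }\widehat\Lambda_i(\tau,D)>\gamma\text{ for some admissible }(g,D)\big\}.
\]
\item Output the $K$ items with the largest $T_i$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume} and fix $\epsilon\in(0,\epsilon_0]$. If $\SNR\ge1+\epsilon$, then for every monotone adversary, Algorithm~\ref{alg:main} returns exactly the top-$K$ items with probability $1-o(1)$.
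\end{theorem}

\paragraph{Sharpness.}
The constant one cannot be lowered, even without an adversary.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:assume}, fix $\epsilon\in(0,1)$, and suppose that $\SNR\le1-\epsilon$. One can change $o(n)$ scores, keeping $\ts_K$ and $\ts_{K+1}$ and not increasing the range, so that the following holds. If the items are labeled uniformly at random and no edge is added, then every estimator fails to return the top-$K$ items with probability $1-o(1)$.
\end{theorem}

Consider the class of all score vectors with range at most $R$ and gap at least $\Delta$. The minimax error probability over this class tends to $0$ if the infimum of $\SNR$ is at least $1+\epsilon$, and to $1$ if it is at most $1-\epsilon$. Both statements hold with and without the adversary.

\paragraph{Reading the threshold.}
Since $I_{1/2}\ge np(1-e^{-cL\Delta_K^2})$, the condition $npL\ge C\log(n)/\Delta_K^2$ always gives $\SNR\ge1+\epsilon_0/2$. If $L\Delta_K^2\to0$, as happens at the threshold when $np/\log n\to\infty$, then \eqref{eq:integral} below and optimization over $s$ give
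\begin{equation}\label{eq:dense}
\SNR=(1+o(1))\,\frac{pL\Delta_K^2\sum_j\sigma'(\ts_{K+1}-\ts_j)}{2\big(\sqrt{\log K}+\sqrt{\log(n-K)}\big)^2}.
\end{equation}
The worst case of \eqref{eq:dense} is the uniform sampling threshold of \cite{CGZ22}. For a sparse example, take $L=1$, $K=n/2$ and two score levels at a constant distance $\Delta$. The threshold is then
\[
np=\frac{\log n}{1-\sqrt{\sigma(\Delta)/2}-\sqrt{\sigma(-\Delta)/2}},
\]
which is about $34.8\log n$ for $\Delta=1$. On this instance, each of the three earlier guarantees needs $np/\log^2n\to\infty$.

\paragraph{The exact $\ell_\infty$ error.}
Theorem 1 of \cite{YCOM24} gives an $\ell_\infty$ error of $C\kappa\sqrt{\log(n)/(npL)}$ when $npL\gtrsim\kappa^4\log^3n$. The minimax value turns out to be
\[
r^\star\coloneqq\frac{1+\kappa}{\sqrt\kappa}\sqrt{\frac2L\,\log\frac{np}{np-\log n}} .
\]

\begin{theorem}\label{thm:mle}
Assume \eqref{eq:assume} and $npL/\log n\to\infty$, and fix $\epsilon\in(0,1)$.
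\begin{enumerate}
\item[(a)] For every monotone adversary, with probability $1-o(1)$ the ordinary unweighted MLE exists, equals $\bth$, and satisfies $\|\bth-\bts\|_\infty\le(1+\epsilon)r^\star$.
\item[(b)] For every estimator there is a score vector of range at most $R$ on which, with no edge added, the $\ell_\infty$ error exceeds $(1-\epsilon)r^\star$ with probability $1-o(1)$.
\item[(c)] If $np/\log n\to\infty$ and $\SNR\ge1+\epsilon$, then for every monotone adversary the ordinary MLE recovers the top-$K$ items with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Computational complexity.}
The Hessian in \eqref{eq:F} is everywhere within constant factors of the graph Laplacian. Gradient descent preconditioned by a Laplacian solver \cite{ST14} therefore converges linearly, at nearly-linear cost per step. Step 2 evaluates $O(\log^4n)$ sums of $n$ terms. Step 3 runs $O(\log^3n)$ bisections for each item $i$, at cost $O(d_i)$ per evaluation. The proof of Theorem~\ref{thm:upper} tolerates numerical errors of size $c/\sqrt{nL}$ in $\bth$ and $T_i$. Given $\bm y$, the total cost is thus $|\ESR|\cdot\mathrm{polylog}(nL)$ arithmetic operations.

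\section{Two algorithmic components}

\subsection{The convexified MLE}
The next theorem is the main technical result. It is non-asymptotic, and $\kappa$ may depend on $n$.

\begin{theorem}\label{thm:local}
Assume \eqref{eq:assume} with any $\kappa\ge1$. There are constants $C$ and $n_0$, depending only on $\epsilon_0$, such that the following holds for $n\ge n_0$. Let
\[
\rho\coloneqq C\left(\frac{\kappa}{\sqrt{npL}}+\frac{\kappa^3\log n}{npL\,\log\log(np)}\right).
\]
For every monotone adversary, with probability at least $1-2n^{-10}-ne^{-np/(1+\epsilon_0/2)}$, the graph $\GSR$ is connected and
\begin{align}
\frac1{|S|}\sum_{j\in S}|\widehat\theta_j-\ts_j|&\le\rho\qquad\text{for all }S\in\{\cN_1,\dots,\cN_n,[n]\},\label{eq:avg}\\
\|\bth-\bts\|_\infty&\le C\kappa\sqrt{\frac{\log n}{npL}}+\rho .\label{eq:sup}
\end{align}
\end{theorem}

Denote this event by $\cA$. By \eqref{eq:assume}, $\Pp(\cA)=1-o(1)$. Since $npL\ge\log n$, for fixed $\kappa$ we have
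\begin{equation}\label{eq:rho}
\rho=o\Big(\sqrt{\log(n)/(npL)}\Big),\qquad\text{and in particular }\rho=o(1).
\end{equation}
When $npL\asymp\log n$, it is the factor $\log\log(np)$ that makes \eqref{eq:rho} true.

If $\|\bth-\bts\|_\infty\le1/2$, then all differences $\widehat\theta_i-\widehat\theta_j$ lie in $[-R-1,R+1]$. In that case $\bth$ solves the ordinary likelihood equations and is the unique ordinary MLE. So for unbounded $\kappa$ as well, \eqref{eq:sup} gives the error bound of \cite[Theorem 1]{YCOM24}, with probability $1-3n^{-10}$, once $np\ge17\log n$ and $npL\ge C\kappa^4\log n$.

\subsection{Rescoring by likelihood ratio tests}
The function $t\mapsto\psi(t+D)-\psi(t)$ is $D/4$-Lipschitz, and $|\widetilde\theta_j-\ts_j|\le|\widehat\theta_j-\ts_j|$. Hence on $\cA$,
\begin{equation}\label{eq:plug}
\big|\widehat\Lambda_i(\tau',D)-\Lambda_i(\tau,D)\big|\le\tfrac12\,d_iLD\rho\qquad\text{whenever }|\tau'-\tau|\le\rho .
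\end{equation}
This perturbation grows with the degree $d_i$, which the adversary controls. The following lemma shows that each added edge contributes more information than perturbation.

\begin{lemma}\label{lem:test}
Fix $s_0\in(0,1/2]$ and a sequence $0\le\omega=o(1)$. Let $s\in[s_0,1-s_0]$, $|\tau|\le R+2$, $0<D\le R$ and $\gamma\in\R$ be deterministic. Uniformly over these choices, over $i$ and over the adversary,
\begin{align*}
\Pp\big(\Lambda_i(\tau,D)\ge\gamma-\omega d_iLD^2\big)&\le\exp\big\{-(1-s)\gamma-(1-o(1))I_s(\tau,D)\big\}&&\text{if }\ts_i\le\tau,\\
\Pp\big(\Lambda_i(\tau,D)\le\gamma+\omega d_iLD^2\big)&\le\exp\big\{s\gamma-(1-o(1))I_s(\tau,D)\big\}&&\text{if }\ts_i\ge\tau+D .
\end{align*}
\end{lemma}

Inequality \eqref{eq:plug} holds deterministically on $\cA$, so we need no independence between $\bth$ and $W_i$.

\section{Analysis of the convexified MLE}

This section proves Theorem~\ref{thm:local}. Constants here depend only on $\epsilon_0$. We condition on both graphs and assume that $\GER$ satisfies the conclusions of Lemma~\ref{lem:ER}. Put $\lambda=c_0np$, with $c_0$ from that lemma. The Laplacian $\bm L=\sum_{e\in\ESR}\bm b_e\bm b_e^\top$ dominates that of $\GER$, so its spectral gap is at least $\lambda$. The effective resistances therefore satisfy
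\[
\Omega_e\coloneqq\bm b_e^\top\bm L^\dagger\bm b_e\le2/\lambda .
\]
Let $\partial S$ be the set of edges of $\GSR$ with exactly one endpoint in $S$. Write $\bar\sigma=\bar\psi'$ and $\mu=\sigma'(R+1)\ge1/(4e\kappa)$. Then $\bar\sigma'\ge\mu$, the function $\bar\sigma'$ is $1$-Lipschitz, and $F$ obeys
\begin{equation}\label{eq:score}
\sum_e\bm b_e\,\bar\sigma\big(\bm b_e^\top F(\bm x)\big)=\sum_e\bm b_e\,x_e .
\end{equation}

We use two lemmas. The first is deterministic and will control the bias.

\begin{lemma}\label{lem:level}
Let $\beta>0$ and $\bm 1^\top\bm u=0$. Suppose that every level set $S_t=\{i:u_i\ge t\}$ satisfies
\begin{equation}\label{eq:cut}
\sum_{e\in\partial S_t}|\bm b_e^\top\bm u|\le\beta\sum_{e\in\partial S_t}\Omega_e .
\end{equation}
Then $\displaystyle\|\bm u\|_\infty\le\frac{C\beta\log n}{np\,\log\log(np)}$.
\end{lemma}

Call a centered random vector $\bm\xi\in\R^{\ESR}$ \emph{regular} if every $1$-Lipschitz function $f$, in the Euclidean norm, satisfies
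\[
\Var f(\bm\xi)\le2/L\qquad\text{and}\qquad\Pp\big(f(\bm\xi)\ge\E f(\bm\xi)+t\big)\le e^{-Lt^2/4}\quad(t\ge0).
\]

\begin{lemma}\label{lem:perturb}
Let $\bm\xi$ be regular. For every fixed $\bm x\in\R^{\ESR}$ and nonempty $S\subset[n]$, with probability at least $1-n^{-12}$,
\[
\frac1{|S|}\sum_{j\in S}|F_j(\bm x+\bm\xi)-F_j(\bm x)|\le\frac{C\kappa}{\sqrt{npL}}\left(1+\sqrt{\frac{\log n}{|S|}}\right)+\frac{C\kappa^3\log n}{npL\,\log\log(np)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Bernoulli noise need not be regular, so we smooth it. The smoothing is used only in the proof. We recall the Bakry--\'Emery criterion \cite[Chapters 4 and 5]{BGL14}. If a random vector has density $e^{-V}$ with $\nabla^2V\succeq a\bm I$ and $a>0$, then every $1$-Lipschitz function of it has variance at most $1/a$, and exceeds its mean by $t$ with probability at most $e^{-at^2/2}$.

The sum of a Bernoulli$(q)$ variable and an independent standard Gaussian has density proportional to $e^{-x^2/2}(1-q+qe^{x-1/2})$. For this density,
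\[
V''(x)=1-\sigma'\big(x-\tfrac12+\log\tfrac q{1-q}\big)\ge3/4 .
\]
Add an independent standard Gaussian to every comparison outcome, and let $\bm g$ be the vector of their averages over each edge. Averaging over blocks of size $L$ is $L^{-1/2}$-Lipschitz. Hence both $\bm g$ and $\bm y-\E\bm y+\bm g$ are regular.

By \eqref{eq:score}, $F(\E\bm y)=\bts$. Therefore
\[
\bth-\bts=\big\{F(\bm y+\bm g)-F(\E\bm y)\big\}-\big\{F(\bm y+\bm g)-F(\bm y)\big\}.
\]
Apply Lemma~\ref{lem:perturb} to the first bracket with $\bm x=\E\bm y$. Apply it to the second bracket conditionally on $\bm y$, with $\bm x=\bm y$ and $\bm\xi=\bm g$. Take a union bound over the singletons, the neighborhoods and $[n]$. The singletons give \eqref{eq:sup}. The other sets have size at least $c_0np\ge c_0\log n$ and give \eqref{eq:avg}. Adding the failure probability in Lemma~\ref{lem:ER} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level}}
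We start with a local form of Foster's identity. For $S\subset[n]$, let $\bm L_S$ be the sum of $\bm b_e\bm b_e^\top$ over the edges inside $S$. The matrix $\bm L^{\dagger/2}\bm L_S\bm L^{\dagger/2}$ has rank at most $|S|$ and eigenvalues in $[0,1]$. Taking its trace gives
\begin{equation}\label{eq:foster}
\sum_{e\subset S}\Omega_e\le|S| .
\end{equation}

Set $\ell=4\beta/\lambda$. An edge of $\partial S_t$ either lies inside $S_{t-\ell}$ or satisfies $|\bm b_e^\top\bm u|>\ell\ge2\beta\Omega_e$. Edges of the second kind contribute to the right side of \eqref{eq:cut} at most half of the left side. Edges of the first kind are covered by \eqref{eq:foster}. Thus
\begin{equation}\label{eq:flux}
\sum_{e\in\partial S_t}|\bm b_e^\top\bm u|\le2\beta\,|S_{t-\ell}| .
\end{equation}
The right side no longer involves the added edges, so we may now discard them on the left.

Let $M=\sqrt{\log(np)}$ and suppose that $1\le|S_t|\le n/2$. We claim that, for a constant $c_1>0$, at least one of the following holds:
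\[
\text{(i) }|S_{t-\ell}|\ge\tfrac M2|S_t|,\qquad
\text{(ii) }|S_{t-M\ell}|\ge c_1np\,|S_t|,\qquad
\text{(iii) }|S_{t-M\ell}|\ge|S_t|+\tfrac{c_0}8n .
\]
Suppose that (i) fails. By \eqref{eq:flux}, the number of edges from $S_t$ to the complement of $S_{t-M\ell}$ is at most
\[
\frac{2\beta|S_{t-\ell}|}{M\ell}\le\frac\lambda4|S_t| .
\]
The spectral gap of $\GER$ shows that at least $\lambda|S_t|/2$ of its edges leave $S_t$. So at least $\lambda|S_t|/4$ of them end in $T=S_{t-M\ell}\setminus S_t$. Lemma~\ref{lem:ER} now yields
\[
\frac{c_0np}4|S_t|\le\bm 1_{S_t}^\top\bm A\bm 1_T\le p|S_t||T|+C_0\sqrt{np\,|S_t||T|}.
\]
One of the two terms on the right is at least half of the left side. Hence $|T|\ge c_0n/8$ or $|T|\ge(c_0/(8C_0))^2np|S_t|$, which proves the claim.

Start at $t=\max_iu_i$. Decrease $t$ by $\ell$ in case (i) and by $M\ell$ otherwise, until $|S_t|>n/2$. Since $|S_t|$ never exceeds $n$, the total decrease is at most
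\[
H\coloneqq\ell\left(\frac{\log n}{\log(M/2)}+\frac{M\log n}{\log(c_1np)}+\frac{8M}{c_0}\right)\le\frac{C\ell\log n}{\log\log(np)} .
\]
Here we used that $np$ is large and that $M\le\log(n)/\sqrt{\log(np)}$. So more than half of the coordinates are at least $\max_i u_i-H$.

The vector $-\bm u$ has the same level cuts and thus also satisfies \eqref{eq:cut}. So more than half of the coordinates are at most $\min_i u_i+H$. Some coordinate has both properties, which gives $\max_i u_i-\min_i u_i\le2H$. As $\bm 1^\top\bm u=0$, we conclude that $\|\bm u\|_\infty\le2H$. \qed

\subsection{Proof of Lemma~\ref{lem:perturb}}
\paragraph{Lipschitz bounds.}
Let $\bm\delta=F(\bm x')-F(\bm x'')$. Subtract the two instances of \eqref{eq:score} and take the inner product with $\bm\delta$. This gives
\[
\mu\,\bm\delta^\top\bm L\bm\delta\le\sum_e(x'_e-x''_e)\,\bm b_e^\top\bm\delta\le\|\bm x'-\bm x''\|_2\,(\bm\delta^\top\bm L\bm\delta)^{1/2}.
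\]
We also have $\lambda\|\bm\delta\|_2^2\le\bm\delta^\top\bm L\bm\delta$ and $(\bm b_e^\top\bm\delta)^2\le\Omega_e\,\bm\delta^\top\bm L\bm\delta$. Therefore $F$ is Lipschitz with constant $1/(\mu\sqrt\lambda)$, and $\bm b_e^\top F$ is Lipschitz with constant $\sqrt{\Omega_e}/\mu$.

\paragraph{Controlling the fluctuation.}
Let $\bm m=\E F(\bm x+\bm\xi)$ and $f(\bm\xi)=|S|^{-1}\sum_{j\in S}|F_j(\bm x+\bm\xi)-m_j|$. The variance bound for each coordinate gives $\E f\le\sqrt{2/(\mu^2\lambda L)}$. The function $f$ is Lipschitz with constant $1/(\mu\sqrt{\lambda|S|})$. So with probability at least $1-n^{-12}$,
\begin{equation}\label{eq:fluct}
f(\bm\xi)\le\frac1{\mu\sqrt{\lambda L}}\left(\sqrt2+\sqrt{\frac{48\log n}{|S|}}\right).
\end{equation}

\paragraph{Controlling the bias.}
Let $\bm u=\bm m-F(\bm x)$, so that $\bm 1^\top\bm u=0$. Taylor expansion around the mean gives
\[
\E\,\bar\sigma\big(\bm b_e^\top F(\bm x+\bm\xi)\big)=\bar\sigma(\bm b_e^\top\bm m)+r_e,\qquad
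|r_e|\le\tfrac12\Var\big(\bm b_e^\top F(\bm x+\bm\xi)\big)\le\frac{\Omega_e}{\mu^2L}.
\]
Take expectations in \eqref{eq:score} at $\bm x+\bm\xi$, and subtract \eqref{eq:score} at $\bm x$. Since $\E\bm\xi=\bm0$,
\[
\sum_e\bm b_e\Big\{\bar\sigma(\bm b_e^\top\bm m)-\bar\sigma\big(\bm b_e^\top F(\bm x)\big)\Big\}=-\sum_e\bm b_er_e .
\]
Take the inner product with the indicator of a level set $S_t$ of $\bm u$. The number $\bm 1_{S_t}^\top\bm b_e$ vanishes off $\partial S_t$ and equals the sign of $\bm b_e^\top\bm u$ on $\partial S_t$. As $\bar\sigma'\ge\mu$, we obtain \eqref{eq:cut} with $\beta=1/(\mu^3L)$. Lemma~\ref{lem:level} then bounds $\|\bm u\|_\infty$, and adding \eqref{eq:fluct} finishes the proof. \qed

\section{Analysis of rescoring}

From here on $\kappa$ is fixed. We use the elementary properties of $I_s$ collected in Lemma~\ref{lem:I}.

\subsection{Proof of Lemma~\ref{lem:test}}
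Condition on both graphs, and abbreviate $J_j=J_s(\tau,D;\ts_j)$. For any $a\in\R$,
\[
\log\E e^{aW_i}=L\sum_{j\in\cN_i}\big\{\psi(\ts_i-\ts_j+a)-\psi(\ts_i-\ts_j)\big\}.
\]
This expression increases with $\ts_i$ when $a>0$ and decreases when $a<0$. If $\ts_i\le\tau$, we take $a=(1-s)D$ and get $\E e^{(1-s)\Lambda_i}\le\exp(-L\sum_{j\in\cN_i}J_j)$. If $\ts_i\ge\tau+D$, we take $a=-sD$ and get the same bound for $\E e^{-s\Lambda_i}$.

By Markov's inequality, the two conditional probabilities are at most $e^{-(1-s)\gamma}Z$ and $e^{s\gamma}Z$ respectively, where
\[
Z=\prod_{j\in\cN_i}e^{-L(J_j-\omega D^2)} .
\]
Lemma~\ref{lem:I}(a) gives $J_j-\omega D^2\ge(1-\omega')J_j\ge0$, with $\omega'=O(\omega/s_0)=o(1)$. Every factor of $Z$ is thus at most one, and we may drop the neighbors added by the adversary. Averaging over $\GER$ gives
\[
\E Z\le\prod_{j\ne i}\Big(1-p+pe^{-(1-\omega')LJ_j}\Big)\le\exp\Big\{-(1-\omega')\,p\sum_{j\ne i}(1-e^{-LJ_j})\Big\},
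\]
where we used the concavity of $x\mapsto1-e^{-x}$. The missing term $j=i$ is an $O(1/n)$ fraction of $I_s$, again by Lemma~\ref{lem:I}(a). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Write $b=\ts_{K+1}$, and let $s_0$ be given by Lemma~\ref{lem:I}(c) with $\eta=\epsilon/20$. For $s\in[s_0,1-s_0]$ we have $h(s)\ge s_0\log(n/2)$.

\paragraph{Admissible tests are reliable.}
By \eqref{eq:avg} with $S=[n]$ and Lemma~\ref{lem:I}(a,b), on $\cA$ we have $\widehat I_s(g,D)=(1+O(\rho))I_s(g,D)$ for all $s,g,D$. Hence, on $\cA$ and for large $n$, every admissible pair belongs to the deterministic family
\[
\mathcal P=\Big\{\text{grid pairs }(g,D):\ \sup_{0<s<1}I_s(g,D)/h(s)\ge1+\epsilon/3\Big\},\qquad|\mathcal P|=O(\log^3n).
\]
Fix $(g,D)\in\mathcal P$ and a deterministic $\tau\in[g,g+2\zeta]$. Lemma~\ref{lem:I}(b,c) provides $s\in[s_0,1-s_0]$ with $I_s(\tau,D)\ge(1+\epsilon/4)h(s)$. By Lemma~\ref{lem:I}(a), this forces $D\gtrsim\sqrt{\log(n)/(npL)}$. So $\rho/D=o(1)$ uniformly over $\mathcal P$, by \eqref{eq:rho}.

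We can therefore combine \eqref{eq:plug} with Lemma~\ref{lem:test}. The choice of $\gamma$ gives
\[
(n-K)e^{-(1-s)\gamma}=Ke^{s\gamma}=e^{h(s)},\qquad\text{while}\qquad e^{h(s)-(1-o(1))I_s(\tau,D)}\le n^{-c}.
\]
A union bound over the items shows that on $\cA$, outside an event of probability $2n^{-c}$,
\begin{align}
\widehat\Lambda_i(\tau,D)&<\gamma&&\text{for all }i>K\text{ with }\ts_i\le\tau,\label{eq:bottom}\\
\widehat\Lambda_i(\tau+\rho,D)&>\gamma&&\text{for all }i\le K\text{ with }\ts_i\ge\tau+D.\label{eq:top}
\end{align}
We apply this to every $(g,D)\in\mathcal P$ with $g+2\zeta>b$, taking $\tau=\max\{g,b\}$. With probability $1-o(1)$, the event $\cA$ and all these conclusions hold together. We work on this event.

\paragraph{Bottom items.}
Let $i>K$. By \eqref{eq:bottom} and the monotonicity of $\widehat\Lambda_i$ in $\tau$, no admissible pair contributes a value above $b$ to the supremum defining $T_i$. Hence $T_i\le b$.

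\paragraph{Top items.}
Let $g$ be the grid point with $g\le b<g+\zeta$. As above, $\SNR\ge1+\epsilon$ implies $\Delta_K\gtrsim\sqrt{\log(n)/(npL)}$. On the other hand, $\min\mathcal D\le e\log(n)/(n\sqrt L)$. So for large $n$ there is a largest $D\in\mathcal D$ with $D\le\Delta_K$. Since $\Delta_K\le R$, either $D\ge e^{-\zeta}\Delta_K$ or $LD^2=\log^2n$. In both cases Lemma~\ref{lem:I}(b,c) gives a grid value of $s$ with
\[
I_s(g,D)/h(s)\ge(1-\eta)(1+\epsilon)-o(1)\ge1+2\epsilon/3 .
\]
Thus $(g,D)$ lies in $\mathcal P$ and is admissible. Every $i\le K$ has $\ts_i\ge b+D$, so \eqref{eq:top} with $\tau=b$ yields $T_i\ge b+\min\{\rho,\zeta\}$. The $K$ largest values of $T_i$ therefore belong exactly to the top-$K$ items. \qed

\subsection{Proof of Theorem~\ref{thm:mle}(a) and (c)}
Since $npL/\log n\to\infty$, \eqref{eq:sup} shows that $\bth$ is the ordinary MLE on $\cA$. In particular,
\[
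W_i=L\sum_{j\in\cN_i}\sigma(\widehat\theta_i-\widehat\theta_j).
\]
Let $|\tau|\le R+1$ and $r\asymp\sqrt{\log(n)/(npL)}$, so that $r=o(1)$ and $\rho=o(r)$. If $\cA$ holds and $\widehat\theta_i\ge\tau+r$, then \eqref{eq:avg} gives
\[
W_i\ge L\sum_{j\in\cN_i}\sigma(\tau+r-\ts_j)-d_iL\rho/4 .
\]
Because $\psi(x+2r)-\psi(x)=2r\sigma(x+r)+O(r^3)$, this implies $\Lambda_i(\tau,2r)\ge-o(1)\,d_iLr^2$. In the same way, $\widehat\theta_i\le\tau-r$ implies $\Lambda_i(\tau-2r,2r)\le o(1)\,d_iLr^2$.

By \eqref{eq:integral}, both $I_{1/2}(\tau,2r)$ and $I_{1/2}(\tau-2r,2r)$ equal $(1+o(1))E(\tau,r)$, where
\[
E(\tau,r)\coloneqq p\sum_j\Big(1-e^{-Lr^2\sigma'(\tau-\ts_j)/2}\Big).
\]
Lemma~\ref{lem:test} with $s=1/2$ and $\gamma=0$ now gives
\begin{equation}\label{eq:tail}
\begin{aligned}
\Pp(\cA,\ \widehat\theta_i\ge\tau+r)&\le e^{-(1-o(1))E(\tau,r)}&&\text{if }\ts_i\le\tau,\\
\Pp(\cA,\ \widehat\theta_i\le\tau-r)&\le e^{-(1-o(1))E(\tau,r)}&&\text{if }\ts_i\ge\tau .
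\end{aligned}
\end{equation}

\paragraph{Part (a).}
Let $x=L(r^\star)^2\sigma'(R)/2$. Since $\sigma'(R)=\kappa/(1+\kappa)^2$, the definition of $r^\star$ says that
\begin{equation}\label{eq:x}
np(1-e^{-x})=\log n,\qquad\text{and hence}\qquad 0<x\le\log(1+1/\epsilon_0).
\end{equation}
In particular, $r^\star\asymp\sqrt{\log(n)/(npL)}$. On this range of $x$, the ratio $(1-e^{-ax})/(1-e^{-x})$ is at least $1+c$ for fixed $a>1$, and at most $1-c$ for fixed $a<1$. With $r=(1+\epsilon)r^\star$, we get
\[
E(\ts_i,r)\ge np\big(1-e^{-(1+\epsilon)^2x}\big)\ge(1+c)\log n .
\]
Apply \eqref{eq:tail} with $\tau=\ts_i$ and sum over $i$.

\paragraph{Part (c).}
Let $b=\ts_{K+1}$ and $v=\frac12pL\sum_j\sigma'(b-\ts_j)\asymp npL$. Set $\delta=\epsilon/8$ and
\[
r_-=\frac{\sqrt{\log(n-K)}+\delta\sqrt{\log n}}{\sqrt v},\qquad r_+=\frac{\sqrt{\log K}+\delta\sqrt{\log n}}{\sqrt v}.
\]
Then $Lr_\pm^2\to0$. For large $n$ we have $r_-+r_+\le\Delta_K$, since otherwise \eqref{eq:dense} would give $\SNR\le(1+2\delta)^2+o(1)<1+\epsilon$.

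Apply \eqref{eq:tail} to the bottom items with $(\tau,r)=(b,r_-)$, and to the top items with $(\tau,r)=(b+r_-+r_+,r_+)$. The exponents are $(1-o(1))vr_-^2$ and $(1-o(1))vr_+^2$. So each of the two union bounds is at most $n^{-\delta^2+o(1)}$. With probability $1-o(1)$, the level $b+r_-$ therefore separates the two groups. \qed

\section{Discussion}
For bounded scores and above the connectivity threshold, a monotone adversary changes neither the exact recovery threshold nor the leading term of a vanishing minimax $\ell_\infty$ error. Our results leave several questions open.
\begin{itemize}
\item \emph{Growing dynamic range.} Theorem~\ref{thm:local} allows any $\kappa$, but the sharp constants are proved only for fixed $\kappa$.
\item \emph{Speed of convergence.} When $npL\asymp\log n$, the $o(1)$ terms in our proof decay only like $1/\log\log(np)$. We do not know whether Lemma~\ref{lem:level} is tight.
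\item \emph{Adversaries that see outcomes.} The bound of \cite{YM26}, although larger by a logarithmic factor, also covers an adversary that sees the initial outcomes. Our proofs require the outcomes to be drawn after the graph is fixed.
\item \emph{Disconnected graphs.} For small $K$, recovery may remain possible when $np<\log n$. Our analysis does not cover this range.
\end{itemize}

\appendix

\section{Auxiliary lemmas}

\begin{lemma}[Erd\H{o}s--R\'enyi graph]\label{lem:ER}
Let $np\ge(1+\epsilon_0)\log n$, and let $\bm A$ be the adjacency matrix of $\GER$. There are $c_0,C_0>0$, depending only on $\epsilon_0$, such that for large $n$ the following hold with probability at least $1-n^{-10}-ne^{-np/(1+\epsilon_0/2)}$. The minimum degree and the spectral gap of the Laplacian are both at least $c_0np$, and
\[
\|\bm A-p\bm1\bm1^\top\|\le C_0\sqrt{np}.
\]
\end{lemma}
\begin{proof}
By \cite[Theorem 5.2]{LR15}, if $np\ge\log n$ then $\|\bm A-\E\bm A\|\le C\sqrt{np}$ with probability at least $1-n^{-10}$. Since $\|\E\bm A-p\bm1\bm1^\top\|=p$, the norm bound follows.

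For $t,c>0$, a given degree is at most $cnp$ with probability at most $\exp\{tcnp-(n-1)p(1-e^{-t})\}$. Choosing first $t$ large and then $c$ small makes this at most $e^{-np/(1+\epsilon_0/2)}$. Take a union bound over the vertices.

On these events, the Laplacian quadratic form of a unit vector orthogonal to $\bm1$ is at least $cnp-C_0\sqrt{np}\ge cnp/2$. Take $c_0=c/2$.
\end{proof}

\begin{lemma}[Properties of $I_s$]\label{lem:I}
Assume \eqref{eq:assume}. Let $s\in(0,1)$, $|\tau|,|t|\le R+2$ and $0<D\le R$.
\begin{enumerate}
\item[(a)] We have $J_s(\tau,D;t)\asymp s(1-s)D^2$. Consequently, each of the $n$ terms of $I_s(\tau,D)$ is of order $p\min\{1,s(1-s)LD^2\}$.
\item[(b)] The function $\log(1-e^{-LJ_s(\tau,D;t)})$ is $O(1)$-Lipschitz in each of $\tau$, $t$, $\log D$ and $\log\frac s{1-s}$.
\item[(c)] For every $\eta\in(0,1)$ there are $a>0$ and $s_0\in(0,1/2)$, depending only on $\eta$ and $\kappa$, with the following properties. If $LD^2\ge a$, then $I_{1/2}(\tau,D)/h(1/2)\ge(1-\eta)(1+\epsilon_0)$. In all cases,
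\[
\max_{s_0\le s\le1-s_0}\frac{I_s(\tau,D)}{h(s)}\ge(1-\eta)\min\Big\{1+\epsilon_0,\ \sup_{0<s<1}\frac{I_s(\tau,D)}{h(s)}\Big\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Taylor's formula with integral remainder gives
\begin{equation}\label{eq:integral}
J_s(\tau,D;t)=D^2\int_0^1\min\{sv,(1-s)(1-v)\}\,\sigma'(\tau+vD-t)\,dv .
\end{equation}
The kernel $\min\{sv,(1-s)(1-v)\}$ has integral $s(1-s)/2$, and $\sigma'\asymp1$ on bounded sets. This proves (a).

For (b), note that $|(\log\sigma')'|\le1$, and that $\log s$ and $\log(1-s)$ are $1$-Lipschitz in $\log\frac s{1-s}$. By \eqref{eq:integral}, $\log J_s$ has the stated Lipschitz properties. It remains to observe that $x\mapsto\log(1-\exp(-e^x))$ is $1$-Lipschitz.

For (c), part (a) gives $I_{1/2}\ge np(1-e^{-cLD^2})$, while $h\le\log n$. This proves the first claim, and also the second when $LD^2\ge a$.

Now let $LD^2<a$, and put $m(t)=D^2\int_0^1v\,\sigma'(\tau+vD-t)\,dv$. The kernel equals $sv$ for $v\le1-s$, so
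\[
(1-Cs)\,s\,m(t)\le J_s(\tau,D;t)\le s\,m(t).
\]
Moreover $LJ_s\le as$. If $s_0$ is small enough, it follows that
\[
(1-\eta)\,pL\sum_jm(\ts_j)\le\frac{I_s}s\le pL\sum_jm(\ts_j)\qquad\text{for }0<s\le s_0 .
\]
Since $h(s)/s$ is nonincreasing, $I_{s_0}/h(s_0)\ge(1-\eta)I_s/h(s)$ for all $s\le s_0$. The range $s\ge1-s_0$ is symmetric.
\end{proof}

\section{Proofs of the lower bounds}

Both lower bounds follow from one lemma. Its proof uses the classical exponential change of measure.

\begin{lemma}\label{lem:lower}
Let $U\subset[n]$ have size $k+l=o(n)$, where $k,l\ge1$ and $\log\max\{k,l\}=(1-o(1))\log n$. The set $U$ and the scores outside it are known. A uniformly random $k$-subset $S$ of $U$ receives the score $\tau+D$, and $U\setminus S$ receives the score $\tau$. Assume \eqref{eq:assume} and that no edge is added. Suppose that, for a fixed $\epsilon\in(0,1)$,
\[
I_s(\tau,D)\le(1-\epsilon)h_U(s)\quad\text{for all }s\in(0,1),\qquad\text{where }h_U(s)\coloneqq(1-s)\log k+s\log l .
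\]
Then $\Pp(\widehat S=S)\to0$ for every estimator $\widehat S$.
\end{lemma}

\begin{proof}
Negating all scores exchanges $k$ with $l$ and $s$ with $1-s$. So we may assume that $k\le l$.

\emph{Step 1: reduction to the critical scale.}
Increasing $L$ can only make the problem easier. The ratio $\sup_sI_s/h_U(s)$ is nondecreasing in $L$, at most doubles when $L$ doubles, and exceeds one for large $L$. We may therefore assume that it lies in $[(1-\epsilon)/2,1-\epsilon]$.

Since $I_s\le s\,npLD^2$ and $h_U(s)\ge s\log l$, this gives $npLD^2\gtrsim\log n$. In the other direction,
\[
np(1-e^{-cLD^2})\le I_{1/2}\le(1-\epsilon)\log n\le(1-\epsilon)np .
\]
We conclude that
\begin{equation}\label{eq:scale}
LD^2=O(1)\qquad\text{and}\qquad npLD^2\asymp\log n .
\end{equation}

\emph{Step 2: deviations of a single item.}
For $i\in U$, call the edges between $i$ and $[n]\setminus U$, together with their outcomes, the \emph{row} of $i$. Given $S$, the rows are independent. Their law is $P_+$ for $i\in S$ and $P_-$ for $i\notin S$. Let $X=\log(dP_+/dP_-)$, and let $X_i$ be its value on row $i$. For $s\in[-1,1]$, define
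\[
\phi(s)\coloneqq-\log\E_{P_+}e^{-sX}=-\sum_{j\notin U}\log\big(1-p+pe^{-LJ_s(\tau,D;\ts_j)}\big).
\]
By \eqref{eq:scale}, $pLD^2=o(1)$. Hence on $[0,1]$ we have $\phi(s)\le(1+o(1))I_s\le(1-\epsilon/2)h_U(s)$.

Let $dQ_s=e^{\phi(s)-sX}dP_+$. Under $Q_s$, the variable $X$ has mean $\phi'(s)$ and variance $-\phi''(s)$, and the contributions of different opponents $j$ are independent. Since $L|J_s|=O(LD^2)=O(1)$, each edge is present with probability of order $p$. Given that it is present, the number of wins is binomial with parameters $L$ and $\sigma(\tau+(1-s)D-\ts_j)$. Its contribution to $X$ then has mean $O(LD^2)$ and variance of order $LD^2$. So, uniformly on $[-1,1]$,
\begin{equation}\label{eq:curv}
-\phi''(s)\asymp npLD^2\asymp\log n .
\end{equation}
Let $w=\log^{2/3}n$. Chebyshev's inequality gives $Q_s(|X-\phi'(s)|\le w)=1-o(1)$. Changing measure, we obtain
\begin{equation}\label{eq:ld}
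P_+\big(|X-\phi'(s)|\le w\big)\ge\tfrac12e^{-A(s)-2w},\qquad
P_-\big(|X-\phi'(s)|\le w\big)\ge\tfrac12e^{-B(s)-2w},
\end{equation}
where $A(s)=\phi(s)-s\phi'(s)$ and $B(s)=\phi(s)+(1-s)\phi'(s)$. These are the values at $0$ and $1$ of the tangent to $\phi$ at $s$. Note that $A'=-s\phi''$ and $B'=(1-s)\phi''$.

\emph{Step 3: an inverted pair.}
Let $s^\star$ maximize $\phi-(1-\epsilon/2)h_U$ on $[0,1]$. Since $\phi'(1)<0\le h_U'$, we have $s^\star<1$. If $s^\star>0$, the tangent at $s^\star$ is parallel to the line $(1-\epsilon/2)h_U$ and lies below it. If $s^\star=0$, then $A(0)=0$ and $B(0)=\phi'(0)\le(1-\epsilon/2)\log(l/k)$. In both cases,
\[
A(s^\star)\le\log k\qquad\text{and}\qquad B(s^\star)\le(1-\epsilon/2)\log l .
\]
Fix a small constant $\delta>0$, and put $s_1=s^\star-\delta$ and $s_2=s^\star-2\delta$. By \eqref{eq:curv}, $B(s_2)\le(1-\epsilon/4)\log l$ if $\delta$ is small enough. By \eqref{eq:ld} and independence, with probability $1-o(1)$ some $j\in U\setminus S$ has $X_j\ge\phi'(s_2)-w$.

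Likewise, with probability $1-o(1)$ some $i\in S$ has $X_i\le\phi'(s_1)+w$. If $s_1>0$, this follows from \eqref{eq:ld}, because $A(s_1)\le\log k-c\delta^2\log n$. If $s_1\le0$, it follows from Chebyshev's inequality for a single item, because $Q_0=P_+$ and $\phi'(0)\le\phi'(s_1)$.

For this pair, \eqref{eq:curv} gives
\[
X_j-X_i\ge\phi'(s_2)-\phi'(s_1)-2w\ge c'\log n
\]
with a constant $c'>0$.

\emph{Step 4: swapping the pair.}
Choose such a pair as a function of $S$ and the rows, and let $S'=(S\setminus\{i\})\cup\{j\}$. The log-likelihood ratio of $S'$ against $S$ is $X_j-X_i+Y$, where $Y$ comes from the comparisons inside $U$. Given $S$, those comparisons are independent of the rows.

Conditionally on $S$ and the rows, $Y$ is thus a sum of at most $2|U|$ independent terms, one for each pair in $U$ that contains $i$ or $j$. A term vanishes unless its edge is present, and given the edge it has mean and variance $O(LD^2)$. By \eqref{eq:scale}, the mean and the variance of $Y$ are $O(|U|pLD^2)=o(\log n)$.

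Hence, with probability $1-o(1)$, the posterior probability of the true set $S$ is at most $n^{-c'/2}$. On the other hand, by conditioning on the data, the probability that $\widehat S=S$ while $\widehat S$ has posterior probability at most $n^{-c'/2}$ is at most $n^{-c'/2}$. Therefore $\Pp(\widehat S=S)\le o(1)+n^{-c'/2}$.
\end{proof}

In the two proofs below, $m=\lceil n/\log n\rceil$. Recentering a score vector does not affect the data, and $J_s$ depends only on differences of scores.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\min\{K,m\}$, $l=\min\{n-K,m\}$ and $U=\{K-k+1,\dots,K+l\}$. Lower the scores of the $k$ top items in $U$ to $\ts_K$, and raise the other scores in $U$ to $\ts_{K+1}$.

By Lemma~\ref{lem:I}(a), this changes $I_s(\ts_{K+1},\Delta_K)$ by a factor $1+O(m/n)$, uniformly in $s$. Also $h_U\ge(1-o(1))h$. So the hypothesis of Lemma~\ref{lem:lower} holds with $\epsilon/2$ in place of $\epsilon$. After the random labeling, reveal the set $U$ and all scores outside it. Recovering the top-$K$ items is then the same as recovering $S$.
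\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}(b)]
Take $k=l=m$, $D=(2-\epsilon)r^\star=o(1)$ and $\tau=R-D$, and give the score $0$ to every item outside $U$. The items in $U$ contribute an $o(1)$ fraction of $I_s$. By \eqref{eq:integral}, the bound $s(1-s)\le1/4$ and \eqref{eq:x}, for all $s$ we have
\[
I_s(\tau,D)\le(1+o(1))\,np\big(1-e^{-(1-\epsilon/2)^2x}\big)\le(1-c)\log n .
\]
Since $h_U=\log m=(1-o(1))\log n$, Lemma~\ref{lem:lower} applies.

An estimate within $(1-\epsilon)r^\star<D/2$ of the centered score vector identifies $S$ as its $m$ largest entries in $U$. Averaged over $S$, this event therefore has probability $o(1)$. So it has probability $o(1)$ for some choice of $S$.
\end{proof}

\begin{thebibliography}{CFMW19}
\bibitem[AS15]{AS15} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
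\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BT52]{BT52} R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.
\bibitem[CFMW19]{CFMW19} Y. Chen, J. Fan, C. Ma and K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. \emph{Ann. Statist.}, 47(4):2204--2235, 2019.
\bibitem[CGZ22]{CGZ22} P. Chen, C. Gao and A. Y. Zhang. Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. \emph{Ann. Statist.}, 50(3):1618--1652, 2022. arXiv:2006.16485.
\bibitem[Che23]{Che23} Yanxi Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
\bibitem[CS15]{CS15} Y. Chen and C. Suh. Spectral MLE: top-$K$ rank aggregation from pairwise comparisons. In \emph{ICML}, 2015.
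\bibitem[FK01]{FK01} U. Feige and J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. System Sci.}, 63(4):639--671, 2001.
\bibitem[HLX26]{HLX26} R. Han, Y. Luo and Y. Xu. Bradley--Terry model under general comparison graphs. arXiv:2610.06237, 2026.
\bibitem[Hub68]{Hub68} P. J. Huber. Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete}, 10:269--278, 1968.
\bibitem[HWX16]{HWX16} B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. \emph{IEEE Trans. Inform. Theory}, 62(5):2788--2797, 2016.
\bibitem[HXC23]{HXC23} R. Han, Y. Xu and K. Chen. A general pairwise comparison model for extremely sparse networks. \emph{J. Amer. Statist. Assoc.}, 118, 2023.
\bibitem[LM22]{LM22} A. Liu and A. Moitra. Minimax rates for robust community detection. In \emph{FOCS}, 2022.
\bibitem[LMS26]{LMS26} D. Lee, A. Makur and J. Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854, 2026.
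\bibitem[LR15]{LR15} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43(1):215--237, 2015.
\bibitem[MPW16]{MPW16} A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? In \emph{STOC}, 2016.
\bibitem[ST14]{ST14} D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35(3):835--885, 2014.
\bibitem[YCOM24]{YCOM24} Y. Yang, A. Chen, L. Orecchia and C. Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445, 2024.
\bibitem[YM26]{YM26} Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
\end{thebibliography}

\end{document}
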